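\documentclass{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}
\title{Generalized medians of growing order:\\ sharp sub-Gaussian constants under two moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A generalized median is the median of the values that an estimator takes on all subsamples of size $m$ from a sample of size $n$. We show that this operation turns every asymptotically linear estimator into a sub-Gaussian one, with the exact asymptotic variance in the exponent, at any prescribed error probability $e^{-o(n)}$. No smoothness and no higher moments are required. A combination of generalized medians achieves this simultaneously at all error probabilities above any given $e^{-o(n)}$. For the proof we establish a Bernstein inequality for $U$-statistics with the exact leading term and optimal dependence on the dimension of the kernel.

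\noindent
As an application, the generalized Hodges--Lehmann estimator has the optimal constant $\sqrt2$ for every distribution with finite variance. We also determine exactly for which tail classes and ranges of confidence levels a single mean estimator can have this constant. Under a slightly stronger moment condition, the Hodges--Lehmann result extends to geometrically strongly mixing data.

\noindent
MSC 62G30, 62G35, 60E15, 60F10
\end{abstract}

\section{Introduction}

The generalized linear statistics of Serfling (1984) are built from the quantiles of the values of a kernel. Their basic robust representative is the generalized median, which Brazauskas and Serfling (2000) use with a maximum likelihood estimator as kernel. Fischer, Fried and Wendler (2014) prove a central limit theorem for kernels of fixed dimension $m$ under strong mixing. Their simulations indicate that the loss against maximum likelihood shrinks as $m$ increases. This raises the question whether the protection given by the median has to cost anything at all. We show that for growing $m$ it costs nothing, neither in the asymptotic variance nor far out in the tails.

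Unless stated otherwise, $X_1,\ldots,X_n$ are independent with distribution $P$ on a measurable space. A kernel $h_m$ is a measurable symmetric real function of $m$ arguments. For $I\subset\{1,\ldots,n\}$ we write $X_I=(X_i)_{i\in I}$. The standard normal distribution function is $\Phi$, its density is $\varphi$, and $\bar\Phi=1-\Phi$.

\begin{definition}
Let
\[
H_{n,m}(y)=\binom nm^{-1}\sum_{|I|=m}1_{[h_m(X_I)\le y]},\qquad
H_{n,m}^{-1}(p)=\inf\{y: H_{n,m}(y)\ge p\}.
\]
The generalized median of order $m$ is $\hat\theta_{n,m}=H_{n,m}^{-1}(1/2)$.
\end{definition}

\begin{example}\label{exHL}
The kernel $h_m=(x_1+\ldots+x_m)/m$ gives the generalized Hodges--Lehmann estimator $\hat\mu_{n,m}$. It is also known as the permutation-invariant median of means.
\end{example}

\begin{example}\label{exPar}
For the Pareto distribution $\PP(X>x)=(x_0/x)^\beta$, $x\ge x_0$, the kernel of Brazauskas and Serfling is
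\[
h_m(x_1,\ldots,x_m)=\frac{M_{2m-2}}{2\sum_{i=1}^m\log\big(x_i/\min_j x_j\big)},
\]
where $M_{2m-2}$ is the median of the $\chi^2_{2m-2}$-distribution. We denote its generalized median by $\hat\beta_{n,m}$.
\end{example}

Our assumption on the kernels is the usual first order expansion.

\begin{definition}\label{defAL}
The sequence $(h_m)$ is asymptotically linear on a class $\cP$ if for every $P\in\cP$ there are $\theta\in\mathbb R$, $\sigma>0$ and a function $\psi$ with $\E\psi(X_1)=0$ and $\E\psi^2(X_1)=1$ such that, for all $\eps>0$,
\begin{gather*}
\lim_{m\to\infty}\sup_{P\in\cP}\PP\Big(\Big|\frac{\sqrt m\,(h_m(X_1,\ldots,X_m)-\theta)}{\sigma}-\frac1{\sqrt m}\sum_{i=1}^m\psi(X_i)\Big|>\eps\Big)=0,\\
\lim_{u\to\infty}\sup_{P\in\cP}\E\big(\psi^2(X_1)1_{[|\psi(X_1)|>u]}\big)=0.
\end{gather*}
\end{definition}

If $\cP$ consists of one distribution, the second condition holds automatically. The kernel itself need not have any moments.

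Earlier work on sharp constants concerns mainly the mean. One looks for an error of at most $c\sigma\sqrt{t/n}$ with probability $1-e^{-t}$, and the normal distribution shows that $c=\sqrt2$ is optimal for large $t$. Catoni (2012) attains this constant when the variance is known, and Lee and Valiant (2022) attain it uniformly over all distributions with finite variance. Both estimators depend on $t$. Devroye, Lerasle, Lugosi and Oliveira (2016) construct an estimator that does not depend on $t$ and has the constant $\sqrt2+o(1)$ for bounded kurtosis and $t=o(n^{2/3})$. They ask for which classes and which ranges of $t$ this is possible. Oliveira, Orenstein and Rico (2025) obtain Gaussian tail approximations for the trimmed mean, with more than two moments and $t$ up to a power of $n$.

The work closest to ours is Minsker (2022). He proves the sharp constant for $\hat\mu_{n,m}$ when $P$ is absolutely continuous and has more than $(3+\sqrt5)/2$ moments, using deviation inequalities for $U$-statistics of growing order. Minsker (2023) needs only $2+\eps$ moments, for a modified estimator. He leaves open whether sharp bounds persist when the subsamples are drawn at random. Minsker and Yao (2026) treat $U$-processes of growing order and a multivariate version based on half-space depth. For aggregation over disjoint blocks see Minsker (2019) and, under strong mixing, Lovas and Tukora (2026).

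Section \ref{sec:main} contains the results for general kernels and for $U$-statistics. Section \ref{sec:app} treats the two examples, including strongly mixing data. Auxiliary lemmas are collected in Section \ref{sec:pre} and the proofs follow in Section \ref{sec:proofs}.

\section{Main Results}\label{sec:main}

Let $(h_m)$ be asymptotically linear on $\cP$. The distribution $P\in\cP$, the order $m$ and a number $x\ge1$ may all depend on $n$, and limits are taken as $n\to\infty$. We put
\[
k=n/m,\qquad s=x/\sqrt k .
\]
Events $A_n$ are called \emph{rare} if $x^{-2}\log\PP(A_n)\to-\infty$. A union of a fixed number of rare events is rare. We write $R_n=o_e(x)$ if $\{|R_n|>\eps x\}$ is rare for every $\eps>0$. For $x=1$ this means $R_n=o_p(1)$. Finally, let
\begin{gather*}
\psi_m=\psi1_{[|\psi|\le m^{1/4}]}-\int\psi1_{[|\psi|\le m^{1/4}]}\,dP,\qquad
L_{n,m}=\frac1{\sqrt n}\sum_{i=1}^n\psi_m(X_i),\\
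G_m(y)=\PP\big(\sqrt m\,(h_m(X_1,\ldots,X_m)-\theta)/\sigma\le y\big).
\end{gather*}

We begin with a Bahadur representation whose remainder is negligible on the exponential scale.

\begin{theorem}\label{bahadur}
Let $m\to\infty$, $m\le n/2$ and $1\le x=O(\sqrt k)$. Assume that
\begin{equation}\label{bias}
G_m(us)-\Phi(us)=o(s)\qquad\text{for every }u\in\mathbb R .
\end{equation}
Then
\begin{equation}\label{rep}
\sqrt n\,(\hat\theta_{n,m}-\theta)/\sigma=L_{n,m}+o_e(x).
\end{equation}
This remains true after either of the following changes.
\begin{enumerate}
\item[(i)] Before $H_{n,m}$ is computed, $o(x\sqrt k)$ observations are replaced by arbitrary values, while $L_{n,m}$ refers to the original sample.
\item[(ii)] $H_{n,m}$ is computed from only $B$ subsets, drawn independently and uniformly, where $B/k\to\infty$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{main}
Under the assumptions of Theorem \ref{bahadur}, with or without the changes (i) and (ii),
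\[
\PP\big(\pm\sqrt n\,(\hat\theta_{n,m}-\theta)/\sigma>x\big)=\bar\Phi(x)^{1+o(1)} .
\]
\end{theorem}

\begin{remark}\label{rembias}
Condition \eqref{bias} controls the median bias of the kernel. It holds if $\sup_y|G_m(y)-\Phi(y)|=o(s)$. This supremum tends to zero, so the condition is automatic when $s$ is bounded away from zero. Thus \emph{for every sequence $1\le x=o(\sqrt n)$, both theorems apply with $m=\lfloor n/(2x^2)\rfloor$, under no assumption other than asymptotic linearity.}

If $G_m(0)=1/2$ and the density of $G_m$ converges locally uniformly to $\varphi$, then \eqref{bias} holds for all $1\le x=O(\sqrt k)$.
\end{remark}

In general the order has to be matched to $x$. To remove this dependence, choose integers $m_0\to\infty$ with $m_0=o(n)$. Put $m_j=2^jm_0$, and let $j^*$ be the largest index with $m_j\le n/2$. Writing $[y]_c=\max(-c,\min(y,c))$, define
\begin{align*}
\hat\sigma&=\sqrt{m_0}\,\big(H_{n,m_0}^{-1}(3/4)-H_{n,m_0}^{-1}(1/4)\big),\\
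\tilde\theta_n&=\hat\theta_{n,m_0}+\sum_{j=1}^{j^*}\big[\hat\theta_{n,m_j}-\hat\theta_{n,m_{j-1}}\big]_{\hat\sigma/\sqrt{m_j}} .
\end{align*}
This estimator uses only the kernels and $m_0$.

\begin{theorem}\label{all}
For every $C>0$ and both signs,
\[
\sup_{P\in\cP}\ \sup_{0\le y\le C\sqrt{n/m_0}}
\left|\frac{\log\PP\big(\pm\sqrt n\,(\tilde\theta_n-\theta)/\sigma>y\big)}{\log\bar\Phi(y)}-1\right|\longrightarrow0 .
\]
Moreover, $\sqrt n\,(\tilde\theta_n-h_n(X_1,\ldots,X_n))/\sigma\to0$ in probability, uniformly on $\cP$.
\end{theorem}

The sequence $m_0$ may diverge arbitrarily slowly. Hence every asymptotically linear estimator has an asymptotically equivalent version whose normal approximation is valid, on the logarithmic scale, down to any given probability $e^{-o(n)}$. In particular, an efficient estimator can be modified so that the efficient variance also governs its moderate deviations.

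Combining estimators across scales is the idea of Lepski's method. Devroye et al.\ (2016) implement it by intersecting confidence intervals, which loses a constant factor. Here nothing is lost, because by \eqref{rep} neighbouring generalized medians are much closer to each other than to $\theta$.

\subsection{$U$-statistics}

For fixed $y$, $H_{n,m}(y)$ is a $U$-statistic with a bounded kernel of growing dimension. Let $h$ be any bounded kernel of dimension $m$ and $U_n=\binom nm^{-1}\sum_{|I|=m}h(X_I)$. Its Hoeffding decomposition is
\begin{equation}\label{hoeff}
U_n=\E U_n+\sum_{j=1}^mc_j\sum_{|T|=j}g_j(X_T),\qquad c_j=\binom mj\Big/\binom nj .
\end{equation}
Here $g_j$ integrates to zero in each argument, and $g_1(z)=\E h(z,X_2,\ldots,X_m)-\E U_n$. The numbers $w_j=\binom mj\E g_j^2$ add up to $\var(h)$.

\begin{theorem}\label{bern}
Let $|h|\le1$ and $1\le m\le n$. For all $p\ge2$,
\[
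\Big\|U_n-\E U_n-\frac mn\sum_{i=1}^ng_1(X_i)\Big\|_p\le90\,p\,\frac mn .
\]
Consequently, with $\sigma_1^2=\E g_1^2(X_1)$, for all $t\ge2$,
\[
\PP\Big(U_n-\E U_n>m\sigma_1\sqrt{\frac{2t}n}+246\,\frac{mt}n\Big)\le2e^{-t}.
\]
\end{theorem}

The inequality of Hoeffding (1963) has a second term of the same order, but essentially has $m\var(h)$ in place of $m^2\sigma_1^2$. For a generalized median this loses the factor $\pi/2$. The inequalities of Arcones (1995) and Maurer (2019) have the correct leading term, but their remainders grow superexponentially and quadratically in $m$, respectively.

The order $m/n$ cannot be improved. For random signs and $h=\cos(a\sum x_i)$ with $a=m^{-1/2}$ and $m\ge2$, we have $g_1=0$ and $g_2=-x_1x_2\sin^2a\,\cos^{m-2}a$. So $w_2$ is bounded away from zero, and the remainder has variance at least $c_2w_2\ge w_2m^2/(2n^2)$.

\section{Application: The Mean and the Pareto Index}\label{sec:app}

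Let $X_1$ be real with mean $\mu$ and variance $0<\sigma^2<\infty$, and put $Z=(X_1-\mu)/\sigma$. The kernel of Example \ref{exHL} is exactly linear. By Katz (1963), $\sup|G_m-\Phi|\le Cb_m$ with $b_m=\E(Z^2\min(1,|Z|/\sqrt m))$, and $b_m\to0$. Since $\bar\Phi(y)\le e^{-y^2/2}/2$ for $y\ge0$, Theorem \ref{main} gives the following.

\begin{corollary}\label{HL}
Let $P$ be any distribution with finite positive variance. Let $m\to\infty$, $m\le n/2$ and $t\ge1$ satisfy $kb_m^2=o(t)$ and $t=O(k)$. For every $\eta>0$ and all large $n$,
\[
\PP\Big(|\hat\mu_{n,m}-\mu|>(1+\eta)\,\sigma\sqrt{2t/n}\Big)\le e^{-t}.
\]
For any $1\le t=o(n)$, the choice $m=\lfloor n/(2t)\rfloor$ is admissible.
\end{corollary}

This removes both the higher moments and the absolute continuity assumed by Minsker (2022). By (ii) it also holds for $B$ random subsets as soon as $Bm/n\to\infty$, so almost linear computing time suffices.

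The convergence is uniform when $Z^2$ is uniformly integrable. In contrast to the estimator of Lee and Valiant, it is not uniform over all distributions with finite variance, however $m$ is chosen.

\begin{proposition}\label{nonunif}
Let $t\to\infty$ and $t=o(n)$, and let $m=m_n\le n$ be arbitrary. For all large $n$ there is a Bernoulli distribution with $\PP(\hat\mu_{n,m}-\mu>2\sigma\sqrt{t/n})>e^{-t}$.
\end{proposition}

We turn to the question of Devroye et al.\ (2016). Following their normalization, call estimators $\hat\mu_n$ \emph{sharp on $\cP$ up to $T_n$} if there are $\eta_n\to0$ such that, for all large $n$,
\[
\PP\Big(|\hat\mu_n-\mu|>(\sqrt2+\eta_n)\,\sigma\sqrt{(1+t)/n}\Big)\le e^{-t}
\qquad\text{for all }P\in\cP,\ 0\le t\le T_n .
\]
Let $\omega:[0,\infty)\to[0,1]$ be non-increasing with $\omega=1$ on $[0,2]$. The \emph{tail class} $\cP_\omega$ consists of all distributions with $0<\sigma<\infty$ and $\E(Z^21_{[|Z|>u]})\le\omega(u)$ for all $u$. For these classes the question has a complete answer.

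\begin{theorem}\label{iff}
Let $T_n\to\infty$. Estimators that are sharp on $\cP_\omega$ up to $T_n$ exist if and only if
\[
\lim_{u\to\infty}\omega(u)=0\qquad\text{and}\qquad T_n=o(n).
\]
In that case $\tilde\theta_n$, with the kernel of Example \ref{exHL} and $m_0=\lfloor n/T_n\rfloor$, is sharp. It does not depend on $\omega$.
\end{theorem}

For bounded kurtosis this extends the range from $o(n^{2/3})$ to $o(n)$. A bound on $\E|Z|^{2+\eps}$ gives the same range.

In Example \ref{exPar}, $h_m/\beta$ is distributed as $M_{2m-2}/\chi^2_{2m-2}$. The kernel is asymptotically linear with $\sigma=\beta$ and $\psi(z)=1-\beta\log(z/x_0)$, and the second part of Remark \ref{rembias} applies. So $\hat\beta_{n,m}$ has the asymptotic variance of the maximum likelihood estimator however slowly $m$ diverges, even with $o(\sqrt{n/m})$ arbitrary outliers. Theorem \ref{main} describes its tails for all $1\le x=O(\sqrt{n/m})$.

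Both examples extend to short range dependent data, at the price of a logarithmic factor in the range. For a stationary sequence let
\[
\alpha(l)=\sup\{|\PP(A\cap A')-\PP(A)\PP(A')|:A\in\sigma(X_i,i\le0),\ A'\in\sigma(X_i,i\ge l)\}.
\]

\begin{theorem}\label{mixing}
Let $(X_i)_{i\in\mathbb Z}$ be a fixed stationary sequence with $\alpha(l)\le e^{-cl}$ for some $c>0$. Let $x\ge1$ and $x^2=o(k/\log^4n)$.
\begin{enumerate}
\item[(a)] Suppose $\E|X_1|^q<\infty$ for some $q\in(2,3]$, $\sigma_\infty^2=\sum_{l\in\mathbb Z}\cov(X_0,X_l)>0$ and $nm^{1-q}=o(x^2)$. Then
\[
\PP\big(\pm\sqrt n\,(\hat\mu_{n,m}-\mu)/\sigma_\infty>x\big)=\bar\Phi(x)^{1+o(1)} .
\]
\item[(b)] Suppose the margins are Pareto, $\sigma_\infty^2=\beta^4\sum_{l\in\mathbb Z}\cov(\log X_0,\log X_l)>0$, $m\ge2$ and $nm^{-2}\log^2m=o(x^2)$. Then the same holds for $\sqrt n\,(\hat\beta_{n,m}-\beta)/\sigma_\infty$.
\end{enumerate}
\end{theorem}

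In (a), an admissible $m$ exists whenever $x^2\le n/\log^An$ for some $A>4+4/(q-2)$. The estimators ignore the order of the observations, yet the exponent contains the exact long run variance. We do not prove a version for general kernels under mixing.

\section{Preliminary Results}\label{sec:pre}

The first lemma is a variant of the hypercontractive inequalities for global functions of Keevash, Lifshitz, Long and Minzer (2024) and Keller, Lifshitz and Marcus (2023). We include a proof. Let $\E_i$ denote integration over the $i$th argument, and put $D_i=\mathrm{Id}-\E_i$ and $N_i=\E_i+\sqrt{3p}\,D_i$.

\begin{lemma}\label{hyper}
Let $p\ge2$ and let $f(X_1,\ldots,X_n)$ be bounded with values in a real Hilbert space. Then
\[
\E\|f\|^p\le\sum_{S\subset\{1,\ldots,n\}}(2p)^{p|S|}\,\E V_S^{p/2},\qquad
V_S=\E\Big(\Big\|\prod_{i\in S}D_i\prod_{i\notin S}N_i\,f\Big\|^2\,\Big|\,X_S\Big).
\]
\end{lemma}

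\begin{proof}
Let $n=1$, $a=\E f$ and $d=f-a$. Taylor's formula gives
\[
\|a+d\|^p\le\|a\|^p+p\|a\|^{p-2}\langle a,d\rangle+\tfrac{p^2}2(\|a\|+\|d\|)^{p-2}\|d\|^2 .
\]
We have $\|a\|+\|d\|\le(1+1/p)\max(\|a\|,p\|d\|)$ and $(1+1/p)^{p-2}\le3$. Hence
\begin{align*}
\E\|f\|^p&\le\|a\|^p+\tfrac32p^2\|a\|^{p-2}\E\|d\|^2+\tfrac32p^p\E\|d\|^p\\
&\le\big(\|a\|^2+3p\E\|d\|^2\big)^{p/2}+(2p)^p\E\|d\|^p ,
\end{align*}
which is the claim. For general $n$, this inequality in the last variable yields
\[
\E\|f\|^p\le\E\big(\E_n\|N_nf\|^2\big)^{p/2}+(2p)^p\,\E\|D_nf\|^p .
\]
In the first term, regard $N_nf$ as a function of $n-1$ variables with values in the Hilbert space of square integrable functions of the last variable. The induction hypothesis gives the summands with $n\notin S$. Applied to $D_nf$ with $X_n$ fixed, it gives those with $n\in S$.
\end{proof}

Given the data, $H_{n,m}$ is a distribution under sampling without replacement, as in Wu's (1990) study of the jackknife histogram. We use the following Berry--Esseen bound of H\"oglund (1978). Throughout, $\tau=\sqrt{1-m/n}$.

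\begin{lemma}\label{hoeglund}
Let $a_1,\ldots,a_n$ be real numbers with mean $\bar a$ and $v^2=n^{-1}\sum(a_i-\bar a)^2>0$. Let $I$ be a uniformly distributed subset of size $m\le n/2$. With a universal constant $C$,
\[
\sup_y\Big|\PP\Big(\frac1{\sqrt m}\sum_{i\in I}a_i\le y\Big)-\Phi\Big(\frac{y-\sqrt m\,\bar a}{\tau v}\Big)\Big|
\le\frac{C}{\sqrt m\,v^3}\cdot\frac1n\sum_{i=1}^n|a_i-\bar a|^3 .
\]
\end{lemma}

The next three lemmas refer to the setting of Section \ref{sec:main}, with $m\to\infty$ and $m\le n/2$. We write $L=L_{n,m}$ and
\[
Z_I=\frac{\sqrt m\,(h_m(X_I)-\theta)}\sigma,\quad W_I=\frac1{\sqrt m}\sum_{i\in I}\psi_m(X_i),\quad
\hat G(y)=H_{n,m}\Big(\theta+\frac{\sigma y}{\sqrt m}\Big).
\]
The function $\psi_m$ is centred, $|\psi_m|\le2m^{1/4}$ and $\|\psi_m-\psi\|_2\to0$. By Definition \ref{defAL} and Lindeberg's theorem,
\begin{equation}\label{ZW}
Z_I-W_I\to0\text{ in probability},\qquad W_I\to N(0,1)\text{ in distribution}.
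\end{equation}

\begin{lemma}\label{linear}
Let $1\le x=O(\sqrt k)$.
\begin{enumerate}
\item[(a)] $L\to N(0,1)$ in distribution. For fixed $A>0$ and large $n$, $\PP(|L|>Ax)\le2e^{-A^2x^2/3}$. If $x\to\infty$, then $x^{-2}\log\PP(\pm L>Ax)\to-A^2/2$.
\item[(b)] If $\chi_n$ is centred, $\|\chi_n\|_2\to0$ and $x\|\chi_n\|_\infty/\sqrt n\to0$, then $n^{-1/2}\sum_{i}\chi_n(X_i)=o_e(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $x\|\psi_m\|_\infty/\sqrt n=O(m^{-1/4})$ and $\|\psi_m\|_2\to1$. This gives Lindeberg's condition and $x^{-2}\log\E e^{\lambda xL}\to\lambda^2/2$ for every real $\lambda$. The last claim in (a) follows by the G\"artner--Ellis theorem. The tail bound in (a) and part (b) follow from Bernstein's inequality for sums.
\end{proof}

\begin{lemma}\label{condnorm}
For every $\eps>0$,
\[
\frac1k\log\PP\Big(\sup_y\Big|\hat G(y)-\Phi\Big(\frac{y-L/\sqrt k}\tau\Big)\Big|>\eps\Big)\longrightarrow-\infty .
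\]
\end{lemma}

\begin{proof}
Fix $0<\eps<1/2$. Let $U$ be the fraction of subsets $I$ with $|Z_I-W_I|>\eps$. By \eqref{ZW}, $\pi=\E U\to0$. As in Hoeffding (1963), $U$ is an average over permutations of means of $\lfloor k\rfloor$ independent indicators. Jensen's inequality gives $\E e^{\lambda\lfloor k\rfloor U}\le(1+\pi e^\lambda)^{\lfloor k\rfloor}$. Taking $e^\lambda=1/\pi$ (the case $\pi=0$ is trivial), we get
\[
\PP(U>\eps)\le(2\pi^\eps)^{\lfloor k\rfloor}.
\]
Let $v^2$ be the empirical variance of the $\psi_m(X_i)$. Bernstein's inequality for $\psi_m$ and $\psi_m^2$ gives, for large $n$,
\[
\PP(|v^2-1|>\eps)\le4\exp(-c_\eps n/\sqrt m)=4\exp(-c_\eps k\sqrt m).
\]
The logarithms of both bounds, divided by $k$, tend to $-\infty$.

Outside these two events, apply Lemma \ref{hoeglund} to $a_i=\psi_m(X_i)$. Here $\sqrt m\,\bar a=L/\sqrt k$, and the error is $O(m^{-1/4})$ because $|a_i-\bar a|\le4m^{1/4}$. Replacing $W_I$ by $Z_I$ and $v$ by $1$ adds at most $C\eps$, with a universal $C$. Since $\eps$ is arbitrary, the lemma follows.
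\end{proof}

\begin{lemma}\label{proj}
Let $y_n\to0$, and let $g_1$ be the first Hoeffding term of the kernel $1_{[Z_I\le y_n]}$. Then $\|\sqrt m\,g_1+\varphi(0)\psi_m\|_2\to0$.
\end{lemma}

\begin{proof}
Since $w_1\le\var(h)$, the linear map $h\mapsto\sqrt m\,g_1$ is a contraction in $L^2$. Fix $b>0$, let $F(w)=\Phi(-w/b)$, and let $\xi$ be standard normal. By \eqref{ZW},
\[
\|1_{[Z_I\le y_n]}-F(W_I)\|_2\longrightarrow\|1_{[\xi\le0]}-F(\xi)\|_2,
\]
and the right side tends to zero as $b\to0$.

Let $g_1^F$ be the first Hoeffding term of $F(W_I)$, and put $W'=m^{-1/2}\sum_{i=2}^m\psi_m(X_i)$. Taylor's formula gives
\[
\big\|\sqrt m\,g_1^F-\E F'(W')\,\psi_m\big\|_2\le\|F''\|_\infty\|\psi_m^2\|_2/\sqrt m=O(m^{-1/4}).
\]
Finally, $\E F'(W')\to\E F'(\xi)=-\varphi(0)/\sqrt{1+b^2}$. Let $b\to0$.
\end{proof}

For dependent data we use Theorems 2 and 4 of Merlev\`ede, Peligrad and Rio (2009), in the following form.

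\begin{lemma}\label{mpr}
Let $(X_i)$ be stationary with $\alpha(l)\le e^{-cl}$. For bounded $f$, put $S_n(f)=\sum_{i=1}^n(f(X_i)-\E f(X_i))$ and $v_f^2=\sum_{l\in\mathbb Z}|\cov(f(X_0),f(X_l))|$.
\begin{enumerate}
\item[(a)] For $n\ge2$ and $t\ge1$, with $C$ depending only on $c$,
\[
\PP\big(|S_n(f)|>C(v_f\sqrt{nt}+\|f\|_\infty t\log^2n)\big)\le2e^{-t}.
\]
\item[(b)] Let $f$ be fixed with $\var S_n(f)/n\to\sigma_f^2>0$. If $x\to\infty$ and $x^2=o(n/\log^4n)$, then $x^{-2}\log\PP(\pm S_n(f)>Ax\sigma_f\sqrt n)\to-A^2/2$ for all $A>0$.
\end{enumerate}
\end{lemma}

\section{Proofs}\label{sec:proofs}

All asymptotic claims can be verified along subsequences, and we pass to subsequences freely.

\begin{proof}[Proof of Theorem \ref{main}]
If $x$ converges, then \eqref{rep} and Lemma \ref{linear}(a) give asymptotic normality, and the claim follows. Let $x\to\infty$ and $0<\eps<1$. By \eqref{rep}, the probability in question lies between $\PP(\pm L>(1+\eps)x)$ and $\PP(\pm L>(1-\eps)x)$, up to the probability of a rare event. Apply Lemma \ref{linear}(a), let $\eps\to0$, and use $\log\bar\Phi(x)\sim-x^2/2$.
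\end{proof}

\begin{proof}[Proof of Theorem \ref{bahadur}]
We may assume that $s\to s_0\in[0,\infty)$. We first show that, for fixed $u\in\mathbb R$ and $A,\eps>0$, the event
\begin{equation}\label{claim}
\Big\{|L|\le Ax,\ \ \Big|\hat G(us)-\Phi\Big(\frac{s(u-L/x)}\tau\Big)\Big|>\eps s\Big\}
\end{equation}
is rare. If $s_0>0$, then $x^2$ and $k$ have the same order, and this follows from Lemma \ref{condnorm}.

Let $s_0=0$. Then $k\to\infty$ and $\tau\to1$. Let $g_1$ be as in Lemma \ref{proj} with $y_n=us$, and put $\chi_n=\sqrt m\,g_1+\varphi(0)\psi_m$. The Hoeffding decomposition gives
\[
\hat G(us)=G_m(us)-\varphi(0)\frac{sL}x+\frac sx\cdot\frac1{\sqrt n}\sum_{i=1}^n\chi_n(X_i)+R,
\]
where $R$ is the remainder in Theorem \ref{bern}. We have $\|\chi_n\|_2\to0$ and $x\|\chi_n\|_\infty/\sqrt n\le2s\to0$. By Lemma \ref{linear}(b), the third term exceeds $\eps s/3$ in modulus only on a rare event.

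Apply Theorem \ref{bern} and Markov's inequality with $p=\eps sk/(270e)$, which tends to infinity. Since $sk=x^2/s$,
\[
\PP(|R|>\eps s/3)\le\exp\Big(-\frac{\eps x^2}{270e\,s}\Big),
\]
so this event is rare too. On $\{|L|\le Ax\}$, by \eqref{bias}, both $G_m(us)-\varphi(0)sL/x$ and $\Phi(s(u-L/x)/\tau)$ equal $\frac12+\varphi(0)s(u-L/x)+o(s)$. Thus \eqref{claim} is rare.

We now invert by monotonicity, following Ghosh (1971). Fix $\eta>0$. On $\{|L|\le Ax\}$ choose $u_\pm\in\eta\mathbb Z$ with $\eta\le\pm(u_\pm-L/x)\le2\eta$. Only finitely many values of $u_\pm$ can occur. Since $s$ is bounded, $\Phi(\eta s)-\frac12\ge c_\eta s$ for some $c_\eta>0$. By \eqref{claim}, outside a rare event,
\begin{equation}\label{margin}
\hat G(u_-s)\le\tfrac12-\tfrac12c_\eta s,\qquad \hat G(u_+s)\ge\tfrac12+\tfrac12c_\eta s .
\end{equation}
Then $\sqrt n(\hat\theta_{n,m}-\theta)/\sigma$ lies between $u_-x$ and $u_+x$. With Lemma \ref{linear}(a),
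\[
\limsup x^{-2}\log\PP\big(|\sqrt n(\hat\theta_{n,m}-\theta)/\sigma-L|>2\eta x\big)\le\log3-A^2/3 .
\]
Letting $A\to\infty$ proves \eqref{rep}.

Replacing $r=o(x\sqrt k)$ observations changes $\hat G$ by at most $r/k=o(s)$. With $B$ random subsets, the Dvoretzky--Kiefer--Wolfowitz inequality bounds the probability of a change larger than $\eps s$ by $2\exp(-2\eps^2x^2B/k)$, so such a change is rare. In both cases the margin in \eqref{margin} absorbs the change.
\end{proof}

\begin{proof}[Proof of Theorem \ref{all}]
Take any sequence of distributions in $\cP$. Put $k_j=n/m_j$ and $d_j=\hat\theta_{n,m_j}-\hat\theta_{n,m_{j-1}}$, and fix $0<\eps<1$.

Let $j=j_n\in\{1,\ldots,j^*\}$ be arbitrary. Theorem \ref{bahadur} applies with $x^2=k_j$ to both orders $m_j$ and $m_{j-1}$, as $s$ equals $1$ and $2^{-1/2}$. For this $x$, Lemma \ref{linear}(b) gives $L_{n,m_j}-L_{n,m_{j-1}}=o_e(x)$. Since the sequence $j_n$ was arbitrary,
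\begin{equation}\label{incr}
K_n:=\min_{1\le j\le j^*}\Big(-\frac1{k_j}\log\PP\big(|d_j|>\eps\sigma/\sqrt{m_j}\big)\Big)\longrightarrow\infty .
\end{equation}
The interquartile range of $N(0,1)$ is $1.34\ldots$ and $k_0\to\infty$. So Lemma \ref{condnorm} gives
\begin{equation}\label{scale}
k_0^{-1}\log\PP(\hat\sigma/\sigma\notin[1,2])\longrightarrow-\infty .
\end{equation}

Now let $1\le x=O(\sqrt{k_0})$ be any sequence. Let $i$ be the largest index with $k_i\ge x^2$, or $i=0$ if there is none. As $k_{j^*}<4$, the numbers $k_i$ and $x^2$ have the same order. Hence \eqref{rep} holds for the order $m_i$.

Consider the event that $\hat\sigma/\sigma\notin[1,2]$, or that $|d_j|>\eps\sigma/\sqrt{m_j}$ for some $j$ with $k_j\ge\eps^2x^2$. The second part has probability at most $\sum_{l\ge0}\exp(-K_n2^l\eps^2x^2)$. By \eqref{incr} and \eqref{scale}, the event is rare. Outside it, no increment with $k_j\ge\eps^2x^2$ is clipped, and this includes all $1\le j\le i$. Therefore
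\[
\frac{\sqrt n\,|\tilde\theta_n-\hat\theta_{n,m_i}|}\sigma
\le\eps\sum_{j:\,k_j<x^2}\sqrt{k_j}+2\sum_{j:\,k_j<\eps^2x^2}\sqrt{k_j}\le11\eps x .
\]
We conclude that $\sqrt n(\tilde\theta_n-\theta)/\sigma=L_{n,m_i}+o_e(x)$.

The proof of Theorem \ref{main} now gives the tail asymptotics at $y=x$. The case $x=1$ gives asymptotic normality, which covers $0\le y\le1$. It also gives the equivalence with $h_n$, because $\|\psi_{m_i}-\psi\|_2\to0$. All sequences were arbitrary, so the convergence is uniform.
\end{proof}

\begin{proof}[Proof of Theorem \ref{bern}]
Let $R$ be the part of \eqref{hoeff} with $j\ge2$. We use $c_j\le k^{-j}$ and $\sum w_j\le1$.

Assume first that $p\le k/32$, and apply Lemma \ref{hyper} to $R$. Let $|S|=i\le m$; larger sets contribute nothing. Given $X_S$, the terms $g_{|T|}(X_T)$ with $T\supset S$ are orthogonal. Hence
\begin{equation}\label{VS}
V_S=\sum_{T\supset S,\ 2\le|T|\le m}(3p)^{|T|-i}c_{|T|}^2\,\E\big(g_{|T|}^2(X_T)\mid X_S\big).
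\end{equation}
There are $\binom{n-i}l$ sets $T\supset S$ of size $i+l$, and
\[
\binom{n-i}lc_{i+l}^2=c_i^2\binom{m-i}l^2\Big/\binom{n-i}l\le k^{-2i-l}\binom{m-i}l .
\]
By symmetry take $S=\{1,\ldots,i\}$. Then $D_1\cdots D_ih(X_1,\ldots,X_m)$ is the sum of the terms $g_{|T|}(X_T)$ with $S\subset T\subset\{1,\ldots,m\}$. As $3p\le k$, we get for $i\ge1$
\begin{equation}\label{Vsup}
V_S\le k^{-2i}\,\E\big((D_1\cdots D_ih)^2\mid X_S\big)\le(2/k)^{2i}.
\end{equation}
Taking expectations in \eqref{VS} and summing over $S$ gives
\[
\sum_{|S|=i}\E V_S=\sum_{j\ge\max(i,2)}\binom ji(3p)^{j-i}c_jw_j
\le k^{-i}\max_{j\ge\max(i,2)}\binom ji\Big(\frac{3p}k\Big)^{j-i}.
\]
Since $3p/k\le1/2$, the right side is at most $(3p/k)^2$ for $i=0$, at most $6p/k^2$ for $i=1$, and at most $(2/k)^i$ for $i\ge2$.

The quantity $V_\emptyset$ is constant. For $i\ge1$, \eqref{Vsup} gives $\E V_S^{p/2}\le(2/k)^{i(p-2)}\E V_S$. Put $\rho=4p/k\le1/8$. Lemma \ref{hyper} yields
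\[
\E|R|^p\le\rho^p+\tfrac32p\rho^p+\sum_{i\ge2}(2p\rho^{p-1})^i
\le\big(1+\tfrac32p+8p^2\big)\rho^p\le(7\rho)^p ,
\]
where we used $2p\rho^{p-1}\le1/2$ and $\rho^{2p-2}\le\rho^p$. Thus $\|R\|_p\le28p/k$.

Now let $p>k/32$. Then $|U_n-\E U_n|\le2\le64p/k$. The linear part $\ell=k^{-1}\sum g_1(X_i)$ has variance at most $1/k$, and its summands are bounded by $2/k$. By Lemma \ref{hyper},
\[
\E|\ell|^p\le(3p/k)^{p/2}+(4p/k)^p\,k/4\le(10p/k)^p+(16p/k)^p,
\]
since $k/4\le8p\le4^p$. So $\|R\|_p\le(64+26)p/k$.

Finally, Markov's inequality with $p=t$ gives $\PP(|R|>245t/k)\le e^{-t}$. Bernstein's inequality gives $\PP(\ell>m\sigma_1\sqrt{2t/n}+t/k)\le e^{-t}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{nonunif}]
Take the success probability $\lambda/m$ with $\lambda<1$. Let $N$ be the number of successes and $a=\log2$. If $N\ge ak$, the fraction of subsets without a success is at most $(1-N/n)^m<1/2$. Then $\hat\mu_{n,m}\ge1/m$ and
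\begin{equation}\label{ratio}
\frac{(\hat\mu_{n,m}-\mu)^2}{\sigma^2t/n}\ge\frac{(1-\lambda)^2k}{\lambda t}.
\end{equation}
We may assume that $t/k\to d\in[0,\infty]$.

If $d=0$, take $\lambda=0.9$. Then $\PP(N\ge ak)\to1$ and the right side of \eqref{ratio} diverges.

If $d=\infty$, take $\lambda=(k/t)^2$. Again the right side diverges, and $\PP(N=\lceil ak\rceil)\ge(\lambda/2)^{2k}e^{-2k\lambda}=e^{-o(t)}$.

If $0<d<\infty$, then $k,m\to\infty$. Choose $\lambda\in(0,a)$ with $(a-\lambda)^2/(2\lambda)=d$. Stirling's formula gives
\[
-k^{-1}\log\PP(N\ge ak)\longrightarrow\lambda-a+a\log(a/\lambda)=\int_\lambda^a\frac{a-u}u\,du<d .
\]
The right side of \eqref{ratio} tends to $2(1-\lambda)^2/(a-\lambda)^2\ge2/a^2>4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{iff}]
If $\omega(u)\to0$, the sample mean is asymptotically linear on $\cP_\omega$. Apply Theorem \ref{all} with $y=(\sqrt2+\eta)\sqrt{1+t}$ and fixed $\eta>0$. For large $n$, the two-sided tail is at most $2e^{-1-t}$, uniformly in $P$ and $t\le T_n$. Letting $\eta$ decrease slowly proves sufficiency.

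Conversely, let $\hat\mu_n$ be sharp. Consider $P,Q\in\cP_\omega$, depending on $n$, with $\sigma_Q=O(\sigma_P)$. Put $\Delta=\sqrt n\,|\mu_Q-\mu_P|/\sigma_P$, and suppose that $\Delta\to\infty$ and $\Delta^2\le T_n$. By sharpness, the event $A=\{|\hat\mu_n-\mu_Q|\le2\sigma_Q\sqrt{(1+\Delta)/n}\}$ satisfies
\[
Q^n(A)\to1,\qquad P^n(A)\le\exp\big(-(1-o(1))\Delta^2/2\big).
\]
The Kullback--Leibler divergence obeys $n\mathrm{KL}(Q\|P)\ge-Q^n(A)\log P^n(A)-\log2$. Hence
\begin{equation}\label{KL}
\liminf\,2n\mathrm{KL}(Q\|P)/\Delta^2\ge1 .
\end{equation}

Suppose that $T_n\ge cn$ along a subsequence. Let $P$ and $Q$ be Bernoulli with parameters $1/4$ and $1/4+\eps$, where $0<\eps<1/4$ and $16\eps^2/3\le c$. Both have $|Z|\le2$, so both lie in $\cP_\omega$. Now
\[
2\mathrm{KL}(Q\|P)=2\int_0^\eps\frac{\eps-u}{(1/4+u)(3/4-u)}\,du<\frac{16\eps^2}3=\frac{\Delta^2}n,
\]
which contradicts \eqref{KL}.

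Suppose instead that $\inf\omega\ge2a^2$ for some $a>0$. Choose $\gamma\to0$ with $n\gamma^2\to\infty$ and $n\gamma^2=o(T_n)$. Let $P$ put mass $\gamma^2$ at $a/\gamma$ and mass $(1-\gamma^2)/2$ at each of $\pm1$. Let $Q$ put mass $2\gamma^2$ at $a/\gamma$ and mass $(1-2\gamma^2)(1\pm\gamma/a)/2$ at $\pm1$. For large $n$, the points $\pm1$ have $|Z|\le2$, and the third point carries less than the fraction $2a^2$ of the variance. So $P,Q\in\cP_\omega$. Moreover, $\sigma_P^2\to1+a^2$, $\sigma_Q^2\to1+2a^2$ and $\mu_Q-\mu_P\sim\gamma(a+1/a)$. We obtain
\[
\Delta^2\sim n\gamma^2(1+a^{-2}),\qquad 2n\mathrm{KL}(Q\|P)\sim n\gamma^2(4\log2-2+a^{-2}).
\]
As $4\log2-2<1$, this again contradicts \eqref{KL}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mixing}]
(a) Normalize so that $\mu=0$ and $\E X_1^2=1$. The assumptions say that $m^{1-q/2}=o(s)$ and $s\log^2n\to0$. In particular, $m,k\to\infty$. Choose $t$ with $t/x^2\to\infty$ and $t\log^2n/k=o(s)$. Events of probability $O(e^{-t})$ are then rare.

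We use two bounds on $v_f$. Davydov's covariance inequality gives $v_f\le C\|f(X_1)\|_q$. If $0\le f\le1$ and $\E f(X_1)\le b\le1/2$, the covariance at lag $l\ge1$ is at most $\min(b,4\alpha(l))$ in modulus, so $v_f^2\le Cb\log(1/b)$.

Let $Y_i=[X_i]_{\sqrt m}$, with empirical mean $\bar Y$ and empirical variance $v^2$. Put $\Lambda=k^{-1}\sum_i|Y_i/\sqrt m|^3$. Apply Lemma \ref{mpr}(a) to $Y_i$, to $Y_i^2/m$ with $b=1/m$, and to $|Y_i/\sqrt m|^3$ with $b=Cm^{-q/2}$. Outside a rare event, $v=1+o(1)$ and
\[
\Lambda\le C\Big(m^{1-q/2}+\sqrt{m^{1-q/2}\,t\log n/k}+t\log^2n/k\Big)=o(s).
\]
The fraction of subsets containing an index with $Y_i\ne X_i$ is at most $\Lambda$. The error in Lemma \ref{hoeglund} for $a_i=Y_i$ is at most $C\Lambda$. Therefore
\begin{equation}\label{kolm}
\sup_y\Big|H_{n,m}(y/\sqrt m)-\Phi\Big(\frac{y-\sqrt m\,\bar Y}{\tau v}\Big)\Big|=o(s).
\end{equation}
So every median of $H_{n,m}$ is within $o(s/\sqrt m)=o(x/\sqrt n)$ of $\bar Y$. Also $\sqrt n\,|\E Y_1|\le C\sqrt n\,m^{(1-q)/2}=o(x)$. Hence
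\[
\sqrt n\,\hat\mu_{n,m}=\sqrt n\,(\bar Y-\E Y_1)+o_e(x).
\]

Fix a large $K$, and write $Y_i=f(X_i)+r(X_i)$ with $f(z)=[z]_K$. Then $|r|\le\sqrt m$ and $v_r\le\eps_K$, for numbers $\eps_K\in(0,1]$ that do not depend on $n$ and tend to zero as $K\to\infty$. Apply Lemma \ref{mpr}(a) to $r$, with $x^2/\eps_K$ in place of $t$, and use $s\log^2n\to0$. For large $n$, with $C$ independent of $K$,
\[
\PP\big(|\sqrt n\,\hat\mu_{n,m}-S_n(f)/\sqrt n|>C\sqrt{\eps_K}\,x\big)\le3e^{-x^2/\eps_K}.
\]
If $x\to\infty$, apply Lemma \ref{mpr}(b) to $S_n(f)$. If $x$ converges, apply the central limit theorem for bounded sequences with summable mixing coefficients. By Davydov's inequality, $\sigma_f\to\sigma_\infty$ as $K\to\infty$. This proves (a).

(b) The variables $E_i=\beta\log(X_i/x_0)$ are standard exponential, and
\[
\frac{\beta}{h_m(X_I)}=\frac{2m}{M_{2m-2}}\Big(\frac1m\sum_{i\in I}E_i-\min_{i\in I}E_i\Big),\qquad\frac{2m}{M_{2m-2}}=1+O(1/m).
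\]
The proof of (a) applies to $E_i-1$ with $q=3$. Put $d=2\log m/m$. Since $nd\ge k$, Lemma \ref{mpr}(a) shows that outside a rare event at least $nd/2$ of the $E_i$ are at most $d$. Then $\min_{i\in I}E_i\le d$ for all but a fraction $(1-d/2)^m\le1/m$ of the subsets.

By assumption $\sqrt m\,d=o(s)$, so subtracting the minimum preserves \eqref{kolm}. Also $1/m=o(x/\sqrt n)$. Thus $\sqrt n(\beta/\hat\beta_{n,m}-1)$ has the tails given by (a), with the long run variance $\sigma_\infty^2/\beta^2$ of $(E_i)$. As $x/\sqrt n\to0$, taking reciprocals changes the threshold only by a factor $1+o(1)$. This proves (b).
\end{proof}

\end{document}
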